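# The Shattering Barrier: What can backpropagation learn near initialization with fewer passes than the width?

Claude

*Autonomous unpublished manuscript*

## Abstract

Balduzzi et al. (2017) found that gradients at different inputs decorrelate exponentially with depth in feedforward rectifier networks, and asked what this does to training. We give an answer that covers every optimizer driven by forward and backward passes, with any loss and no injected noise. Consider a Gaussian-initialized, layer-normalized rectifier network of width $N$ and depth $L$. Suppose training makes at most $cN$ single-example passes and moves each weight matrix by at most a small constant in spectral norm. If the inputs do not concentrate on low-dimensional subspaces, then expected test accuracy is at chance, up to a small error, at every margin above $e^{-\Omega(L)}$. This holds even if the optimizer knows the task. A larger constant movement can break the barrier. With polynomially smaller budgets the theorem extends to residual and highway networks, where the attainable margin is at most a constant times a power of the gradient correlation. Conversely, if that correlation decays polynomially, one step of SGD solves a high-dimensional two-cluster task at polynomial width.

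## 1. Introduction

Very deep networks learn far better with skip-connections than without them, even when both kinds are normalized and carefully initialized (He et al., 2016). Balduzzi et al. (2017) proposed *shattering* as the reason. In their model, the correlation between gradients at two inputs is $2^{-L}$ in a feedforward network of depth $L$, but only polynomially small in a normalized resnet.

That calculation concerns untrained networks, and its authors left the effect on training open. The gap matters because a defect of the initial gradient need not be a defect of the architecture. Clipping, preconditioning or a better loss might remove it. So we ask: **can a better optimizer replace the skip-connections?**

We prove that it cannot within two budgets: a number of passes proportional to the width, and a small constant change of each layer in spectral norm. Kernel analyses send both relative budgets to zero. Constant spectral movement is the scale at which wide networks learn features (Yang et al., 2023).

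**Terminology.** A *pass* is one forward and one backward evaluation on one example. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $P_S$ for the orthogonal projection onto $S$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 1.1. The Shattering Barrier

Let $\rho$ be the rectifier, let $M=I-\mathbf 1\mathbf 1^\top/N$ subtract the mean across neurons, and let $\Pi(z)=z/|z|$, with $\Pi(0)$ a fixed unit vector. Rectification followed by layer normalization is the map $U(z)=\Pi(M\rho(z))$.

Inputs are unit vectors $x\in\mathbb R^d$ with $d\le N$, padded with zeros to give $x_0\in\mathbb R^N$. The network is

$$x_l=\sqrt{1-b_l}\,x_{l-1}+\sqrt{b_l}\,U(W_lx_{l-1}),\qquad l=1,\dots,L, \tag{1}$$

with output $\langle v,x_L\rangle$. The numbers $b_l\in(0,1]$ specify the architecture, and $b_l=1$ is the feedforward network. Initially $W_l=G_l$, where all entries of the $G_l$ are independent $\mathcal N(0,1/N)$.

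Put $a^2=\frac{\pi}{2(\pi-1)}\approx0.73$, $\tau_l=b_1+\dots+b_l$ and $\tau=\tau_L$. The mean-field correlation between gradients at orthogonal inputs is

$$\mathcal R=\prod_{l=1}^L\frac{1-b_l+a^2b_l}{1-b_l+2a^2b_l},\qquad\text{which satisfies}\qquad e^{-\tau}\le\mathcal R\le e^{-\tau/2}. \tag{2}$$

We take (2) as the definition of $\mathcal R$. The factor of two reflects that a neuron is active for one input twice as often as for both. The family (1) contains layer-normalized versions of four architectures studied by Balduzzi et al.:

| Architecture | $b_l$ | $\mathcal R$ |
|---|---|---|
| Feedforward | $1$ | $2^{-L}$ |
| Resnet rescaled by $1/\sqrt2$ | $1/2$ | about $0.70^L$ |
| Normalized resnet, branch scale $\beta$ | $\beta^2/(1+\beta^2l)$ | at least $(1+\beta^2L)^{-1}$ |
| Highway network with scalar gates | $1/L$ | at least $1/e$ |

**Shattered networks forget the test input after training.** Within the two budgets, and for diffuse inputs, the last layer is very likely within $C\mathcal R^{1/40}$ of a vector that is independent of the test example (theorems 1 and 3). No readout can then beat chance at a larger margin.

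**The task can be easy.** On a suitable high-dimensional two-cluster task, the last two architectures in the table learn from one example. The first two need $\Omega(N)$ passes or $\Omega(1)$ movement to learn at any inverse-polynomial margin. Widening them only raises the lower bound.

### 1.2. Outline

Section 2 describes what an optimizer can know about its own initialization. Section 3 states the main results. Section 4 shows that the limit on movement is needed. The proofs are in the appendix.

### 1.3. Related work

Signal propagation in random networks was studied by Poole et al. (2016), Daniely et al. (2016) and Schoenholz et al. (2017). Yang et al. (2019) showed that batch normalization makes deep feedforward networks chaotic. De & Smith (2020) explained why it keeps residual blocks near the identity.

The closest result to ours is by Xiao et al. (2020). They show that in the chaotic phase the tangent-kernel predictor decays exponentially with depth on test data, although the training set can be fit. Huang et al. (2020) compare feedforward and residual networks through the same kernel, and Martens et al. (2021) use related ideas to design networks. These analyses take the width to infinity first, so the relative movement of the weights vanishes. Our bounds hold at finite width and allow constant movement, linearly many passes and an arbitrary update rule. To our knowledge, no earlier separation between these architectures does so.

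Das et al. (2019) and Agarwal et al. (2020) prove that random deep networks are hard *targets*, whereas here the network is the learner. Lower bounds for noisy gradient descent (Abbe & Sandon, 2020; Abbe et al., 2024) and plain SGD (Barzilai & Shamir, 2026) can cover much longer runs than ours. They concern specific update rules and are applied to difficult targets such as parities and periodic functions.

Conditioning a Gaussian matrix on past products is due to Bolthausen (2014) and Bayati & Montanari (2011). It underlies infinite-width training limits (Yang & Hu, 2021) and query lower bounds (Simchowitz et al., 2018). Mastrogiuseppe & Ostojic (2018) used mean-field theory to show that sufficiently strong low-rank structure organizes a chaotic recurrent network; section 4 uses the same mechanism. Our contribution is a contraction estimate that is uniform over everything an adaptive learner can discover within its budget.

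## 2. Observations on backpropagation

Write the current weights as $G_l+\Delta_l$, where $\Delta_l$ is the accumulated update. The optimizer knows $\Delta_l$. A forward pass reveals one product $G_lp$ per layer, and a backward pass reveals one product $G_l^\top p'$. The gradient is a function of these products and of quantities already known.

**Definition 1** (learner). *A learner with $n\ge1$ passes starts from arbitrary side information independent of $G_1,\dots,G_L$. For each $l$ it requests at most $n$ products $G_lp$ and at most $n$ products $G_l^\top p'$, adaptively and in any order. Its **transcript** $\mathcal F$ consists of the side information, requests and answers. It outputs a readout $v$ and updates $\Delta_l$ that are functions of $\mathcal F$. The trained weights are $W_l=G_l+\Delta_l$, and the **movement** is $\max_l\|\Delta_l\|$.*

This covers SGD, momentum, Adam, sign methods, clipping, Shampoo and Muon, with any loss, schedule or reuse of examples. A run of $T$ steps at batch size $B$ makes $n=TB$ passes. Weight decay is covered because (1) is unchanged when $W_l$ is multiplied by a positive scalar; movement is measured after removing that scalar. Rules that inspect the weights directly, such as magnitude pruning, are not covered.

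The side information may include the entire data distribution. Computation is unlimited, and the updates may have full rank.

For a fresh example $(x,y)$ with $y\in\{\pm1\}$, define the accuracy at margin $\gamma$ and the chance level by

$$\mathrm{acc}(\gamma)=\Pr\big[y\langle v,x_L\rangle>\gamma|v|\big],\qquad p_{\max}=\max_{\pm}\Pr[y=\pm1].$$

The first probability includes initialization and training.

## 3. Analysis

**Proof strategy.** Given the transcript, each initial matrix is a known matrix of low rank plus an unseen Gaussian matrix. On a test input the unseen part acts as fresh noise, although training injects none. We drive two test inputs with the same noise and show that their trajectories merge.

The rectifier splits their difference into a linear response and a part with random signs. The linear response decays because $a<1$. The random signs hide the other part from the known subspaces, unless it is concentrated on a few neurons. The learner can arrange such concentration. We show that a signal cannot pass from one small set of neurons to another without losing most of its norm.

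Some condition on the data is needed, since a network can memorize a small set of inputs.

**Definition 2** (diffuse inputs). *Let*

$$q(m,\varepsilon)=\sup_{\dim S\le m}\Pr\big[|P_Sx|>\varepsilon\big].$$

*We call the inputs diffuse when $q$ is small. The law of the test input given its label may depend on $\mathcal F$. In that case $q$ denotes the expectation of the conditional supremum.*

The basic example is the **two-cluster task** $\mathcal D_s$, for $s\in(0,1]$. The label is uniform and $x=\Pi(sy\mu+g)$, where $\mu$ is a unit vector and $g\sim\mathcal N(0,I_d/d)$. Gaussian concentration gives

$$q(m,\varepsilon)\le Ce^{-c\varepsilon^2d}\qquad\text{if } \varepsilon\le1,\ \ s\le\varepsilon/4,\ \ m\le\varepsilon^2d/64. \tag{3}$$

### 3.1. Feedforward networks

**Theorem 1** (the barrier in feedforward nets). *There is a universal $\varepsilon_0>0$ with the following property. Let $b_l=1$ for all $l$. Consider a learner with $n\le\varepsilon_0^3N$ passes and movement at most $\varepsilon_0$. Put*

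$$p=2q(n/\varepsilon_0,\varepsilon_0)+CL^2e^{-cN}.$$

*a) On a suitable probability space there is a vector $x^*$, independent of $(x,y)$ given $\mathcal F$, such that $\Pr\big[|x_L-x^*|>Ce^{-L/40}\big]\le p$.*

*b) Consequently $\mathrm{acc}(Ce^{-L/40})\le p_{\max}+p$.*

Neither budget shrinks with depth. For scale, a random readout produces outputs of size $|v|/\sqrt N$, which is far above the excluded margin once $L\gg\log N$.

The raw inputs need not be diffuse, because the first few layers can make them so.

**Theorem 2** (more general data). *Let $b_l=1$ for all $l$, let $\eta\in(0,\frac12]$, and let $J\ge2$ be an integer. Put $k=\lceil5\log(J/\eta)\rceil$ and $\varepsilon_1=(\eta/J)^C$. Assume one of the following.*

*a) Independent inputs satisfy $n\,\mathbb E\langle x,x'\rangle^{2J}\le\eta^2$, and $n\le\varepsilon_1N$.*

*b) The input is $x=\Pi(x^\circ+rg)$, where $|x^\circ|\le1$, $r\in(0,1]$, and $g\sim\mathcal N(0,I_d/d)$ is independent of $(x^\circ,y)$. Also $J\ge72/r^2$ and $n\le\varepsilon_1d$.*

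*If a learner with $n$ passes moves the first $k$ layers by at most $\varepsilon_1$ and the others by at most $\varepsilon_0$, then*

$$\mathrm{acc}(e^{-L/40}/\varepsilon_1)\le p_{\max}+C\eta+CL^2e^{-cN}.$$

Fix $\eta$. Part (a) applies with $J=O(\log 2n)$ whenever $|\langle x,x'\rangle|$ is bounded away from one except with probability $\eta^2/(2n)$. The budgets then lose only polylogarithmic factors. Part (b) applies with constant movement to any task whose inputs carry a fixed level of isotropic noise.

### 3.2. Residual and highway networks

Let $H=\min\{L,\ 1/\min_lb_l\}$.

**Theorem 3** (the barrier in general). *For any architecture (1), put $\varepsilon=\varepsilon_0H^{-12}$. Consider a learner with $n\le\varepsilon^3N$ passes and movement at most $\varepsilon$. Both parts of theorem 1 hold with*

$$p=2q(n/\varepsilon,\varepsilon)+CL^2e^{-c\varepsilon^2N}$$

*and with $Ce^{-L/40}$ replaced by $Ce^{-\tau/40}\le C\mathcal R^{1/40}$.*

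Theorem 1 is the case $H=1$. Skip-connections do not remove the barrier by their mere presence: every fixed $b_l=b>0$ gives constant relative budgets and an exponentially small margin. A margin of this kind cannot be avoided in a bound valid for all large widths, as the next result shows.

**Theorem 4** (learning in one step). *Consider any architecture (1) on $\mathcal D_s$, with $N\ge d\ge CL^5e^{3\tau}/s^4$. Start from $v=0$ and take one SGD step on the logistic loss of one example. Then*

$$\mathrm{acc}(s^2\mathcal R^2/10)\ge0.99.$$

**Corollary 1** (gradient correlation decides). *Take a sequence of architectures with $L\to\infty$, and the task $\mathcal D_s$ with $d=N$ and $s=\varepsilon/4$, where $\varepsilon$ is as in theorem 3.*

*a) If $\mathcal R\ge L^{-O(1)}$, then at all widths above a polynomial in $L$, one SGD step has accuracy at least $0.99$ at an inverse-polynomial margin.*

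*b) If $\mathcal R=L^{-\omega(1)}$ and $N\ge L^{25}$, then every learner with at most $\varepsilon^3N/64$ passes and movement at most $\varepsilon$ has accuracy at most $\frac12+o(1)$ at every inverse-polynomial margin.*

This follows from theorems 3 and 4, equation (3), and $\varepsilon\ge\varepsilon_0L^{-12}$.

## 4. Crossing the barrier

One can avoid the barrier by changing the initialization. The orthogonal "looks linear" initialization of Balduzzi et al. computes an isometry, so it passes the two clusters to the readout intact.

One can also move the weights further. The movement budget in theorem 1 has the right order of magnitude.

**Proposition 1** (constant movement suffices). *Let $b_l=1$ for all $l$ and let $N$ be even. On $\mathcal D_s$, a learner that knows $\mu$ and makes no requests can achieve*

$$\mathrm{acc}(1/2)\ge1-Ce^{-cs^2d}-CLe^{-cN}$$

*using rank-one updates with $\|\Delta_1\|=100/s$ and $\|\Delta_l\|=28$ for $l\ge2$.*

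These updates carry one direction through every layer. In effect they install a skip-connection of rank one.

## 5. Conclusion

For the networks (1), shattering is an obstacle to learning that no choice of backpropagation-based optimizer removes within our two budgets. On the two-cluster task, the gradient correlation at initialization separates architectures that learn in one step from those that cannot learn at any inverse-polynomial margin within those budgets.

The results have limits. The constant $\varepsilon_0$ is very small and has not been optimized. We treat layer normalization without learned gains or biases, and do not treat batch normalization. Practical runs usually make many more than $N$ passes. After $N$ passes a learner may know the initial matrices completely, and whether small movement then suffices is open.

# APPENDIX

Let $\phi(t)=2a\big(\rho(t)-1/\sqrt{2\pi}\big)$. It has mean zero and variance one under a standard Gaussian, and its slopes are $0$ and $2a<2$. Put $\Phi(z)=\phi(\sqrt Nz)/\sqrt N$ entrywise, so that $U(z)=\Pi(M\Phi(z))$.

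Besides the inequalities of Bernstein, Chernoff and Hoeffding, we use two standard facts (Vershynin, 2018).

- **(F1)** An $m\times m'$ standard Gaussian matrix has norm above $\sqrt m+\sqrt{m'}+t$ with probability at most $e^{-t^2/2}$.
- **(F2)** Let $\zeta$ have independent centered entries of sub-Gaussian norm at most $K$. If $\|B\|\le1$ and $\operatorname{rank}B\le m$, then $|B\zeta|\le CK\sqrt m$ with probability at least $1-2e^{-m}$.

We also use the elementary bound

$$|\Pi(z)-\Pi(z')|\le2|z-z'|/|z|. \tag{A1}$$

In sections A1–A4 we set

$$\varepsilon=\varepsilon_0H^{-12},\qquad\delta=\varepsilon^{1/2},\qquad\sigma=\varepsilon^{1/4}.$$

Constants in those sections do not depend on $\varepsilon_0$, which is chosen last. We assume $\varepsilon^2N\ge1$, since theorem 3 is otherwise trivial. A vector is **sparse** if it has at most $2\sigma N$ nonzero entries. Let

$$\|w\|_*=\max_{|I|\le\sigma N}|w_I|$$

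be the largest norm that $w$ places on $\sigma N$ coordinates.

## A1. Conditioning on the transcript

Let $S_l$ and $T_l$ be the spans of the vectors submitted to $G_l$ and to $G_l^\top$. Define the **known part**

$$\bar G_l=G_lP_{S_l}+P_{T_l}G_lP_{S_l}^\perp .$$

Let $P_l$ project onto $S_l+G_l^\top T_l$. Both matrices are functions of $\mathcal F$. Moreover $\operatorname{rank}P_l\le2n$ and $\bar G_l=\bar G_lP_l$.

**Lemma A1.** *Given $\mathcal F$, the matrices $G_l$ are independent, and $G_l$ is distributed as $\bar G_l+P_{T_l}^\perp\tilde G_lP_{S_l}^\perp$ for a fresh matrix $\tilde G_l$ with independent $\mathcal N(0,1/N)$ entries.*

*Proof.* Induct on the requests. The next request is determined by the current transcript. If it is $G_lp$, the only new information is $P_{T_l}^\perp\tilde G_lP_{S_l}^\perp p$. When $P_{S_l}^\perp p\ne0$, this is a multiple of one column of the unseen block in a suitable orthonormal basis. That column is independent of the other columns and the other layers. A request to $G_l^\top$ reveals a row in the same way. □

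The test activation $x_{l-1}$ involves only lower layers. Hence $(\mathcal F,x,y,x_L)$ has the same law as in the chain

$$x_l=\sqrt{1-b_l}\,x_{l-1}+\sqrt{b_l}\,U(z_l),\qquad z_l=(\bar G_l+\Delta_l)\hat x_{l-1}+|P_{S_l}^\perp\hat x_{l-1}|\,P_{T_l}^\perp g_l. \tag{A2}$$

Here $\hat x=x/|x|$, with $\hat0=0$, and the $g_l\sim\mathcal N(0,I/N)$ are independent of each other and of $(\mathcal F,x,y)$. We used that $U$ is invariant under positive scaling.

## A2. The known part of the network

Define the linear response

$$A_l=\sqrt{1-b_l}\,I+a\sqrt{b_l}\,M\bar G_l,\qquad A_{l:j}=A_l\cdots A_{j+1},\qquad A_{j:j}=I.$$

**Lemma A2.** *With probability at least $1-CL^2e^{-\sigma N}$, the following hold for all $0\le j\le l\le L$ for which they are defined.*

*a) $\|\bar G_l\|\le C$.*

*b) $\|A_{l:j}\|\le Ce^{-(\tau_l-\tau_j)/20}$.*

*c) $\|\bar G_{l+1}A_{l:j}Ms\|_*\le C\sigma^{1/3}e^{-(\tau_l-\tau_j)/20}|s|$ for every sparse $s$.*

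*Proof.* Define $\hat A_l$ and $\hat A_{l:j}$ with $G$ in place of $\bar G$. By lemma A1, each matrix in the statement is the conditional expectation of the corresponding matrix built from $G$, because its factors come from distinct layers. Each quantity to be bounded is a seminorm of that matrix; in (c) we take the supremum over sparse unit $s$. By Jensen's inequality it suffices to prove the bounds for $G$ in $L^{\sigma N}$. Markov's inequality then gives each bound, with a further factor $e$, except with probability $e^{-\sigma N}$.

a) This follows from (F1).

b) Fix a unit vector $u$ and put $g=G_lu$ and $b=b_l$. Then

$$|\hat A_lu|^2\le1-b+a^2b|g|^2+2a\sqrt{b(1-b)}\,\langle Mu,g\rangle .$$

Let $\theta=1/10$ and $p=\theta N$. Using $t\le e^{t-1}$ and evaluating the Gaussian integral,

$$\mathbb E|\hat A_lu|^p\le e^{-pb/2}(1-\theta a^2b)^{-N/2}\exp\!\Big(\frac{\theta^2Na^2b}{2(1-\theta a^2b)}\Big)\le\exp\!\Big(\frac{pb}2\Big[\frac{a^2(1+\theta)}{1-\theta a^2}-1\Big]\Big).$$

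Since $a^2<3/4$, this is at most $e^{-pb/20}$. Independence of the layers gives $\mathbb E|\hat A_{l:j}u|^p\le e^{-p(\tau_l-\tau_j)/20}$. A $\frac12$-net of the sphere with $5^N$ points shows that $\|\hat A_{l:j}\|$ has $L^p$ norm at most $2\cdot5^{10}e^{-(\tau_l-\tau_j)/20}$. Finally $\sigma N\le p$.

c) Condition on $G_1,\dots,G_l$. Fix a support for $s$ and a set of at most $\sigma N$ output coordinates. The vectors $\hat A_{l:j}Ms$ lie in a fixed subspace of dimension at most $2\sigma N$. Only a block of $G_{l+1}$ with at most $2\sigma N$ rows and columns is therefore involved. There are at most $e^{C\sigma N\log(1/\sigma)}$ choices of the two sets. By (F1) and a union bound, the largest block norm is at most $C\sqrt{\sigma\log(1/\sigma)}\le C\sigma^{1/3}$ in $L^{\sigma N}$. Multiply by the bound in (b). □

From now on, fix a transcript satisfying lemma A2. The following seminorm measures how visible a vector at layer $j$ is to the known parts of later layers:

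$$[u]_j=\max_{j\le l<L}e^{(\tau_l-\tau_j)/30}\,|P_{l+1}A_{l:j}u|,\qquad[u]_L=0.$$

By lemma A2(b), terms with $\tau_l-\tau_j>60\log(1/\varepsilon)$ are at most $C\varepsilon|u|$. At most $1+60H\log(1/\varepsilon)$ terms remain, and each involves a matrix of rank at most $2n$. Let $V_j$ be the span of the row spaces of those matrices. For small $\varepsilon_0$,

$$\dim V_j\le n/\varepsilon\le\varepsilon^2N,\qquad[u]_j\le C|P_{V_j}u|+C\varepsilon|u|. \tag{A3}$$

The definition of $H$ also gives

$$\sum_{j=0}^le^{-(\tau_l-\tau_j)/120}\le CH. \tag{A4}$$

**Lemma A3.** *Let $m<L$, and let either $\omega_l=1$ for all $l$ or $\omega_l=e^{\tau_l/40}$ for all $l$. Suppose $u_0=f_0$ and*

$$u_l=A_lu_{l-1}+Ms_l+f_l\qquad(1\le l\le m),$$

*where $s_l$ is sparse and $|s_l|\le3\|\bar G_lu_{l-1}\|_*$. If $\omega_l[f_l]_l\le\xi$ for $0\le l\le m$, then*

$$\omega_l|P_{l+1}u_l|\le CH^2\xi\qquad(0\le l\le m).$$

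*Proof.* With $s_0=0$, unrolling gives

$$u_l=\sum_{j=0}^lA_{l:j}(Ms_j+f_j). \tag{A5}$$

Let $Y=\max_{l\le m}\omega_l\|\bar G_{l+1}u_l\|_*$, so that $\omega_j|s_j|\le CY$. Apply $\bar G_{l+1}=\bar G_{l+1}P_{l+1}$ to (A5). Bound the sparse terms by lemma A2(c), and the others by lemma A2(a) and the definition of $[\cdot]_j$. Since $\frac1{30}-\frac1{40}=\frac1{120}$, equation (A4) gives

$$Y\le CH(\sigma^{1/3}Y+\xi).$$

We have $H\sigma^{1/3}=\varepsilon_0^{1/12}$, so $Y\le CH\xi$ for small $\varepsilon_0$. Now apply $P_{l+1}$ to (A5) and use lemma A2(b) for the sparse terms. This gives $\omega_l|P_{l+1}u_l|\le CH(Y+\xi)\le CH^2\xi$. □

## A3. The response of one layer

**Lemma A4.** *Fix a vector $w$ and a subspace $V$ with $\dim V\le\varepsilon^2N$. Let $C_0$ be a universal constant and let $g\sim\mathcal N(0,I/N)$. With probability at least $1-Ce^{-c\varepsilon^2N}$, the following hold for all $z,z'$ within distance $C_0\delta$ of $g$.*

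*a) $|P_VU(g)|\le C\varepsilon$ and $|U(z)-U(g)|\le C\delta$.*

*b) With $e=z-z'-w$, there is a decomposition*

$$U(z)-U(z')=aMw+Ms+f$$

*in which $s$ is sparse and*

$$|s|\le3\|w\|_*,\qquad|f|\le C(|w|+|e|),\qquad|P_Vf|\le C(\delta|w|+|e|).$$

*Proof.* Split $w=w^\sharp+w^\flat$, where $w^\sharp$ keeps the $\lfloor\sigma N\rfloor$ entries of largest magnitude. Every entry of $w^\flat$ is at most $|w|/\sqrt{\sigma N}$ in magnitude. Let $E$ be the diagonal matrix of the signs of $g$. With the stated probability:

1. $|M\Phi(g)|=1+O(\varepsilon)$, by Bernstein's inequality.
2. $|P_VM\Phi(g)|\le C\varepsilon$, by (F2).
3. $|P_VMEw^\flat|\le C\varepsilon\sigma^{-1/2}|w|\le C\delta|w|$, by (F2).
4. At most $\delta^{2/3}N$ coordinates have $|g_i|\le\delta^{2/3}/\sqrt N$, by Chernoff's bound.

Part (a) follows from items 1 and 2 and (A1).

For (b), consider a coordinate where $z_i$ or $z_i'$ does not have the sign of $g_i$. Either it is counted in item 4, or it has moved by more than $\delta^{2/3}/\sqrt N$. There are at most $(1+2C_0^2)\delta^{2/3}N\le\sigma N$ such coordinates. Hence

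$$\Phi(z)-\Phi(z')=\Lambda(w+e),$$

where $\Lambda$ is diagonal with entries in $[0,2a]$ and agrees with $a(I+E)$ outside at most $\sigma N$ coordinates. Put

$$s=aEw^\sharp+\big(\Lambda-a(I+E)\big)w.$$

Then $s$ is sparse and $|s|\le3a\|w\|_*$. Writing $h=M\Phi(z)$ and $h'=M\Phi(z')$, we obtain

$$h-h'=aMw+Ms+aMEw^\flat+M\Lambda e .$$

The last two terms obey the bounds claimed for $f$, by item 3.

It remains to normalize:

$$\Pi(h)-\Pi(h')=(h-h')+\Big(\frac1{|h|}-1\Big)(h-h')+\Big(\frac1{|h|}-\frac1{|h'|}\Big)h'.$$

Both $h$ and $h'$ are within $C\delta$ of $M\Phi(g)$. Their norms are therefore $1+O(\delta)$, and $|P_Vh'|\le C\delta$. The second term has norm $O(\delta|h-h'|)$. The third has norm $O(|h-h'|)$, and its projection on $V$ has norm $O(\delta|h-h'|)$. Since $|h-h'|\le2(|w|+|e|)$, both can be absorbed into $f$. □

## A4. Details of the barrier

**Proof of theorems 1 and 3.** Draw a second input $x'$, independent of $(x,y)$ given $\mathcal F$. Run the chain (A2) from $x$ and from $x'$ with the same vectors $g_l$. Put $D_l=x_l-x_l'$. The vector $x^*=x_L'$ is independent of $(x,y)$ given $\mathcal F$, so the task is to bound $|D_L|$.

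**The good event.** Require that $|P_{V_0}x_0|,|P_{V_0}x_0'|\le\varepsilon$. At each layer $l$, require the conclusions of lemma A4 for $g=g_l$, $V=V_l$, and each of

$$w=\bar G_lx_{l-1},\qquad w=\bar G_lx_{l-1}',\qquad w=\bar G_lD_{l-1}.$$

These vectors are determined before $g_l$ is drawn. Require also that $|g_l|\le2$, that $|P_{T_l}g_l|\le C\varepsilon$, and that $U(g_l)$ has inner product $O(\varepsilon)$ with $\hat x_{l-1}$ and $\hat x_{l-1}'$. The last condition is lemma A4(a) for two lines.

Including lemma A2, the total failure probability is at most $2q(n/\varepsilon,\varepsilon)+CL^2e^{-c\varepsilon^2N}$. Steps 1 and 2 are deterministic on the good event.

**Step 1: both trajectories stay nearly orthogonal to the known subspaces.** We claim that for all $m<L$,

$$|P_{m+1}x_m|\le\delta,\qquad\big||x_m|-1\big|\le CH\delta\le\tfrac12, \tag{A6}$$

and likewise for $x'$. By (A3), $[x_0]_0\le C\varepsilon\le\delta$, which gives the case $m=0$.

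Assume the claim below $m$, and let $1\le l\le m$. Then $|P_l\hat x_{l-1}|\le2\delta$, so $|P_{S_l}^\perp\hat x_{l-1}|=1-O(\delta^2)$. Equation (A2) gives $|z_l-g_l|\le C_0\delta$ for a universal $C_0$. Lemma A4(a) yields $\langle x_{l-1},U(z_l)\rangle=O(\delta)$, and hence

$$|x_l|^2-1=(1-b_l)(|x_{l-1}|^2-1)+O(\delta).$$

This used only the bound $\frac12$ from the induction hypothesis on norms. Summing proves the norm bound in (A6) up to $m$.

Apply lemma A4(b) with $z=z_l$, $z'=g_l$ and $w=\bar G_lx_{l-1}$. Here $|w|\le C\delta$, and

$$e=\Big(\frac1{|x_{l-1}|}-1\Big)w+\Delta_l\hat x_{l-1}+\big(|P_{S_l}^\perp\hat x_{l-1}|-1\big)P_{T_l}^\perp g_l-P_{T_l}g_l$$

has norm at most $CH\varepsilon$. Multiply the decomposition by $\sqrt{b_l}$ and put $\sqrt{b_l}\,U(g_l)$ into its remainder. This gives

$$x_l=A_lx_{l-1}+Ms_l+f_l,\qquad|f_l|\le C,\qquad|P_{V_l}f_l|\le CH\varepsilon,$$

with $s_l$ as lemma A3 requires. By (A3), $[f_l]_l\le CH\varepsilon$. Lemma A3 with $\omega_l=1$ now gives

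$$|P_{m+1}x_m|\le CH^3\varepsilon\le\delta .$$

This closes the induction.

**Step 2: the trajectories merge.** Apply lemma A4(b) with $z=z_l$, $z'=z_l'$ and $w=\bar G_lD_{l-1}$. Dropping indices, the error is

$$e=\Big(\frac1{|x|}-1\Big)\bar GD+\Big(\frac1{|x|}-\frac1{|x'|}\Big)\bar Gx'+\Delta(\hat x-\hat x')+\big(|P_S^\perp\hat x|-|P_S^\perp\hat x'|\big)P_T^\perp g .$$

By (A6), the first term is $O(H\delta|D|)$ and the second is $O(\delta|D|)$. By (A1), the third is $O(\varepsilon|D|)$. In the fourth, the two norms sum to at least one, so their difference is at most

$$\big||P_S\hat x|^2-|P_S\hat x'|^2\big|\le C\delta|D|.$$

Thus $|e|\le CH\delta|D_{l-1}|$. It follows that $D_l=A_lD_{l-1}+Ms_l+f_l$, with $s_l$ as in lemma A3 and

$$|s_l|+|f_l|\le C|P_lD_{l-1}|+CH\delta|D_{l-1}|,\qquad[f_l]_l\le CH\delta|D_{l-1}|. \tag{A7}$$

Take $\omega_l=e^{\tau_l/40}$ and $Z=\max_{l\le L}\omega_l|D_l|$. Since $[D_0]_0\le C\varepsilon$, lemma A3 gives

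$$\max_{l<L}\omega_l|P_{l+1}D_l|\le CH^2(\varepsilon+H\delta Z).$$

Insert this and (A7) into the expansion (A5) of $D_l$. Using $|D_0|\le2$, lemma A2(b) and (A4),

$$Z\le C+CH^3\varepsilon+CH^4\delta Z .$$

For small $\varepsilon_0$ we have $CH^4\delta\le\frac12$. Hence $Z\le C$, that is, $|D_L|\le Ce^{-\tau/40}$. This proves part (a).

**Step 3: accuracy.** If $y\langle v,x_L\rangle>\gamma|v|$ and $|x_L-x^*|\le\gamma$, then $y\langle v,x^*\rangle>0$. The number $\langle v,x^*\rangle$ is independent of $y$, so the last event has probability at most $p_{\max}$. This proves part (b). □

## A5. Kernels and the remaining proofs

Let $\kappa(t)=\mathbb E\,\phi(\zeta)\phi(\zeta')$ for standard Gaussians with correlation $t$. The Hermite expansion (Daniely et al., 2016) shows that $\kappa$ is a power series with nonnegative coefficients, and

$$\kappa(0)=0,\qquad\kappa(1)=1,\qquad\kappa'(0)=a^2,\qquad\kappa'(1)=2a^2.$$

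Put $\kappa_b(t)=(1-b)t+b\kappa(t)$ and $K_l=\kappa_{b_l}\circ\dots\circ\kappa_{b_1}$. Each $K_l$ also has nonnegative coefficients summing to one. We need three consequences.

- **(K1)** $\kappa_b$ is $e^{b/2}$-Lipschitz on $[-1,1]$, because $\kappa_b'(1)=1+b/(\pi-1)$.
- **(K2)** For $t\ne0$, $\kappa_b(t)/t\ge1-2(1-a^2)b\ge e^{-b}$.
- **(K3)** In a feedforward network, $K_k(1-1/J)\le J(4/5)^k$.

For (K3), put $\nu=1-a^2>\frac14$. On $[0,1)$ we have $\kappa(t)\le t\big(1-\nu(1-t)\big)$. So each layer divides the odds $t/(1-t)$ by at least $1+\nu$.

**Lemma A5.** *Fix unit inputs $x,x'$ and $0<\zeta\le c/L$. In the untrained network, with probability at least $1-CLe^{-c\zeta^2N}$, both final norms are $1+O(L\zeta)$ and*

$$\big|\langle\hat x_L,\hat x_L'\rangle-K_L(\langle x,x'\rangle)\big|\le CL^2e^{\tau/2}\zeta .$$

*Proof.* Let $t_l=\langle\hat x_l,\hat x_l'\rangle$. Given the lower layers, the rescaled preactivations at layer $l$ are independent Gaussian pairs with correlation $t_{l-1}$. Let $u,u'$ be the two branch outputs. By Bernstein's and Hoeffding's inequalities, except with probability $Ce^{-c\zeta^2N}$, we have $\langle u,u'\rangle=\kappa(t_{l-1})+O(\zeta)$, and each of $u,u'$ has inner product $O(\zeta)$ with $\hat x_{l-1}$ and $\hat x'_{l-1}$.

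On these events all squared norms are $1+O(L\zeta)$, and $t_l=\kappa_{b_l}(t_{l-1})+O(L\zeta)$. Sum the errors using (K1). □

**Proof of theorem 2.** If $k\ge L$, the margin is at least one and the accuracy is zero. Otherwise, give $G_1,\dots,G_k$ to the learner as side information. We apply theorem 1 to the last $L-k$ layers, whose input is $x_k$. With $m=\lfloor n/\varepsilon_0\rfloor$, Markov's inequality reduces the claim to

$$\mathbb E\sup_{\dim S\le m}\mathbb E_x|P_Sx_k|^2\le C\eta. \tag{A8}$$

Let $h(x)$ be the activation at layer $k$ of the untrained network. Except with probability $Cke^{-cN}$, the first $k$ matrices have norm at most $3$ and the untrained normalizers $|M\Phi(\cdot)|$ are at least $\frac12$. On this event (A1) gives $|x_k-h(x)|\le C^k\varepsilon_1$.

For a symmetric kernel $F$, let $\|F\|_{(m)}$ be the sum of the $m$ largest singular values of its integral operator under the input distribution. This is a norm. It is at most $\sqrt m$ times the $L^2$ norm of $F$, and at most the trace when $F$ is positive semidefinite. Moreover

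$$\sup_{\dim S\le m}\mathbb E_x|P_Sh(x)|^2=\big\|\langle h(x),h(x')\rangle\big\|_{(m)} .$$

Integrating the tail in lemma A5 shows that this kernel differs from $K_k(\langle x,x'\rangle)$ by at most $C^k/\sqrt N$ in expected $L^2$ norm. The left side of (A8) is therefore at most

$$2\|K_k\|_{(m)}+C^k\sqrt{m/N}+C^k\varepsilon_1^2+Cke^{-cN}.$$

The last three terms are $O(\eta)$ when the exponent in $\varepsilon_1$ is large enough. It remains to show $\|K_k\|_{(m)}\le C\eta$. By (K3) and the choice of $k$, we have $K_k(1-1/J)\le\eta$.

a) Split the power series of $K_k$ at degree $J$. The terms of degree below $J$ form a positive semidefinite kernel. Its trace is the sum of their coefficients, which is at most $eK_k(1-1/J)\le e\eta$. The remainder is bounded by $|\langle x,x'\rangle|^J$, so it contributes at most $\big(m\,\mathbb E\langle x,x'\rangle^{2J}\big)^{1/2}\le C\eta$.

b) Write $K_k(\langle x,x'\rangle)=\langle\Psi(x),\Psi(x')\rangle$ for a map $\Psi$ into a Hilbert space. By (K1), $\Psi$ is $e^{k/4}$-Lipschitz. Split its second-moment operator into the conditional covariance and the conditional mean given $x^\circ$.

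The Gaussian Poincaré inequality bounds the norm of the conditional covariance by

$$e^{k/2}\,\frac{r^2}d\,\mathbb E_g|x^\circ+rg|^{-2}\le\frac{e^{k/2}}{d-2},$$

where we used that the expectation is largest at $x^\circ=0$. This part contributes at most $me^{k/2}/(d-2)\le C\eta$.

The mean part has trace $\mathbb EK_k(\langle x,x''\rangle)$, where $x''$ has the same $x^\circ$ and independent noise $g''$. Except with probability $Ce^{-cd}$, the vector $x^\circ+rg''$ has norm at most $3$ and distance at least $r/2$ from the line through $x$. Then $|\langle x,x''\rangle|\le1-r^2/72\le1-1/J$. Since $d\ge1/\varepsilon_1$, the trace is at most $\eta+Ce^{-cd}\le C\eta$.

This proves (A8). Finally, the margin $Ce^{-(L-k)/40}$ from theorem 1 is at most $e^{-L/40}/\varepsilon_1$. □

**Proof of theorem 4.** Let $(x',y')$ be the training example. Since $v=0$, the hidden layers receive zero gradient, and the step makes $v$ a positive multiple of $y'x_L'$.

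With probability at least $0.999$,

$$yy'\langle x,x'\rangle=\frac{s^2}{1+s^2}+O(d^{-1/2})\ge\frac{s^2}3 .$$

By (K2), $yy'K_L(\langle x,x'\rangle)\ge s^2e^{-\tau}/3$. Apply lemma A5 with $\zeta=cs^2e^{-3\tau/2}/L^2$. By the assumption on $N$, it fails with probability at most $0.001$. Otherwise $|x_L|\ge\frac12$ and $yy'\langle\hat x_L,\hat x_L'\rangle\ge s^2e^{-\tau}/4$. The margin is then at least $s^2e^{-\tau}/8$, which exceeds $s^2\mathcal R^2/10$ by (2). □

**Proof of proposition 1.** Let $u$ have half its entries equal to $N^{-1/2}$ and half equal to $-N^{-1/2}$. Then $M\rho(\lambda u)=\lambda u/2$ for every real $\lambda$. If $\|G\|\le3$, $|h|=1$ and $|\lambda|\ge24$, then (A1) gives

$$|U(Gh+\lambda u)-\operatorname{sign}(\lambda)u|\le\tfrac12,\qquad\text{so}\qquad\operatorname{sign}(\lambda)\,\langle u,U(Gh+\lambda u)\rangle\ge\tfrac78 .$$

Take $\Delta_1=(100/s)\,u\mu^\top$, $\Delta_l=28\,uu^\top$ for $l\ge2$, and $v=u$. With the stated probability, $y\langle\mu,x\rangle\ge s/4$ and $\|G_l\|\le3$ for all $l$. Induction on $l$ then gives $y\langle u,x_l\rangle\ge\frac78$ at every layer $l\ge1$. □
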